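\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{cor}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\vt}{\vartheta}

\title{Estimation of mixed fractional stable processes with an unbounded number of components}
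\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A mixed fractional stable process is a sum of $q$ independent linear fractional stable motions with Hurst indices $H_j$ and stability indices $\beta_j$. When $q$ is known, the component with the smallest Hurst index $H_1$ can be estimated from $n$ high-frequency observations at rate $n^{-1/2}$. We ask what is possible when no bound on $q$ is available. If the other components have bounded total weight and keep a gap $\beta_j(H_j-H_1)\ge s$, where $0<s\le 1/2$, we show that the minimax rate is $n^{-\sqrt{s(1-s)}+o(1)}$. It is attained by a minimum distance estimator which uses neither $q$ nor $s$, and which also recovers subdominant components at explicit rates. The loss already occurs with $\log n$ components, and it disappears with $o(\log n)$ components. The lower bound covers fractional Brownian motions, stable L\'evy motions, and non-Gaussian motions with dependent increments. Both bounds rest on an extremal problem for sums of real exponentials.
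\end{abstract}

\section{Introduction}

\subsection{Overview}

Let $Z^\beta$ be a L\'evy process with $\E e^{\ii\lambda Z^\beta_t}=e^{-t|\lambda|^\beta}$, $\beta\in(0,2]$. For $H\in(0,1)$, the linear fractional stable motion (lfsm) is
\[
Y^{H,\beta}_t=\int_\R\big[(t-u)_+^{\alpha}-(-u)_+^{\alpha}\big]\,dZ^\beta_u,\qquad \alpha=H-\frac1\beta .
\]
\citet{MP} studied the sum of independent processes of this kind,
\begin{equation}\label{eq:model}
X_t=\sum_{j=1}^q b_jY_t^{H_j,\beta_j},\qquad H_1=\min_j H_j,
\end{equation}
observed at the times $1/n,2/n,\dots,1$. We call the first component the \emph{leading} one, and we put
\begin{equation}\label{eq:kappa}
\kappa_j=\tfrac12-\beta_j(H_j-H_1).
\end{equation}
If all $\kappa_j$ are positive and a certain Jacobian is regular, their moment estimator recovers the $j$-th component at rate $n^{-\kappa_j}$, up to logarithms. It solves $3q$ equations, so $q$ has to be known.

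The data cannot supply an upper bound on $q$, since very light components leave no trace in a given sample. This suggests the following question. \emph{How well can the first few components be estimated if there may be any number of others behind them?} Some separation is needed, as otherwise a component could be split into two almost identical ones. So we fix $a\in[0,1/2)$, and we suppose that the components of interest have $\kappa_j>a$, while all the others have $\kappa_j\le a$ and bounded total weight.

Two answers suggest themselves. If the nuisance components can be removed at no cost, the rate exponent stays $\kappa_j$. If they act like an arbitrary perturbation of the same size, it drops to $\kappa_j-a$. We show that the exponent
\begin{equation}\label{eq:omega}
\omega_j=\sqrt{\kappa_j^2-a^2}
\end{equation}
is always attainable, and that it is the minimax exponent for the leading component. It is also optimal for a family of subdominant components, which includes those of mixed fractional Brownian motions and of pure-jump mixed L\'evy processes. In terms of the gap $s=1/2-a$ we have $\omega_1=\sqrt{s(1-s)}$. For example, suppose that a fractional Brownian motion is mixed with others whose Hurst indices are larger by at least $0.05$. Then the optimal rate is $n^{-0.3}$, whereas the two guesses give $n^{-0.5}$ and $n^{-0.1}$.

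The reason for \eqref{eq:omega} can be seen from the increments at lag $h=e^{-x}$, $0\le x\le\log n$. After normalization by $h^{-H_1}$, their characteristic exponent is a weighted sum of the powers $h^{\beta_j(H_j-H_1)}$, and it can be estimated with error $h^{1/2}$. In effect we observe a sum of exponentials $\sum_j\tb_je^{\kappa_jx}$ on $[0,\log n]$, with noise of order one. An integral transform with a Bessel kernel replaces each exponent $\kappa$ by $\sqrt{\kappa^2-a^2}$. It turns all nuisance terms into oscillations at once, however many there are.

The harder part is to show that the full likelihood contains no further information. For a non-Gaussian lfsm the likelihood is not available, the sample depends on the infinite past of the driving process, and for $\alpha<0$ arbitrarily small jumps are visible if they occur just before a sampling time. We deal with these three difficulties by a coupling argument.

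\subsection{Related work}

The rate results for mixtures that we are aware of assume a fixed number of components. The closest ones, and the sources of our methods, are as follows.\\

\noindent
(i) \textbf{Fractional stable motions.} A single lfsm is estimated in \citet{MOP}, and the mixed model in \citet{MP}. The latter paper lists the choice of $q$ among its open issues, and it notes that no statistical lower bound was known for a general lfsm. For fixed $q$, Theorem \ref{thm:upper} below gives the exponents of their Theorem 3.1 without knowledge of $q$, without a condition on a Jacobian, and in the presence of components with $\kappa_j\le0$. Unlike them, we do not derive a limit distribution.\\

\noindent
(ii) \textbf{Gaussian mixtures.} By \citet{Cher} and \citet{vZ}, a smoother fractional Brownian motion is invisible on a bounded interval exactly when its Hurst index exceeds $H_1$ by more than $1/4$, that is, when $\kappa_j<0$. Optimal rates and local asymptotic normality for models with two components are obtained in \citet{CDM} and \citet{CS}. Sums of many fractional Brownian motions are studied in \citet{MS}, and \citet{AM} treat inference for a known number of them.\\

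\noindent
(iii) \textbf{L\'evy processes.} For finitely many stable components, see \citet{AJ} and \citet{Mies}. The boundary of identifiability is $\beta_j=\beta_1/2$, which in the pure-jump case is again $\kappa_j=0$. \citet{JR} found the minimax rate for the Brownian variance under an unstructured jump part. We borrow from them the idea of comparing two L\'evy processes whose characteristic exponents agree on a long interval. Here both exponents must be positive combinations of powers, and the increments of $X$ are dependent.\\

\noindent
(iv) \textbf{Exponential sums.} Unusual power laws are typical of analytic extrapolation; see \citet{BG} for completely monotone functions and \citet{PSW} for a minimax problem solved by complex analysis. The functions in Section \ref{sec:exp} are classical. Up to a rotation of the complex plane, they are the Kaiser window \citep{KS} and the limit of Chebyshev polynomials found by \citet{vdM}. Testing a positive measure against a polynomial with double zeros at the true atoms is a standard device; see e.g.\ \citet{dCG} and \citet{WY}.

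\subsection{Outline of the paper}

Section \ref{sec:exp} contains two deterministic results on exponential sums. In Section \ref{sec:est} we construct the estimator (Section \ref{sec:upper}), state the lower bound (Section \ref{sec:lower}), and discuss the scope of both (Section \ref{sec:disc}). The results of Section \ref{sec:exp} are proved in Appendix \ref{app:A}, and the statistical results in Appendix \ref{app:B}.

\subsection{Notation}

We set $x_+^\alpha=x^\alpha$ for $x>0$ and $x_+^\alpha=0$ otherwise. The letters $c,C$ stand for positive constants whose values may vary, and $a_n\asymp b_n$ means $ca_n\le b_n\le Ca_n$. Constants never depend on $n$ or $q$. We write $\mathbf B(y,r)$ for a closed ball, $\delta_y$ for a point mass, $\TV$ for the total variation distance, and $J_0$ for the Bessel function of order zero. The \emph{exponent} of a symmetric infinitely divisible law is minus the logarithm of its characteristic function. Vertical lines in the complex plane are oriented upwards.

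\section{Extremal problems for exponential sums}\label{sec:exp}

Suppose that $x\mapsto\int e^{zx}\nu(dz)$ is known on a long interval up to bounded errors, and that we want the mass of $\nu$ at a point $\kappa>a$ while the rest of $\nu$ lives on $(-\infty,a]$. The first result provides a linear filter for this task.

\begin{proposition}[Filtering]\label{prop:filter}
For $a\ge0$ and $\ell\ge1$ let
\[
S_\ell(z)=\int_0^\ell J_0\big(a\sqrt{\ell^2-x^2}\big)\,e^{zx}\,dx .
\]
Then $|S_\ell(z)|\le3\ell$ for $z\le a$, and $S_\ell(z)>0$ for $z>a$. On every compact subset of $(a,\infty)$, and for all large $\ell$,
\[
S_\ell(z)\ge c\,e^{\ell\sqrt{z^2-a^2}},\qquad |S_\ell'(z)|\le C\ell S_\ell(z),\qquad |S_\ell''(z)|\le C\ell^2S_\ell(z).
\]
\end{proposition}

The second result goes in the opposite direction. Fix $0\le a<\kappa\le1/2$, a number $\eta\in(0,1/8)$, an integer $N\ge2$, and a finite set $\mathcal Z\subset(1/2,\infty)$. Put $v_0=\sqrt{(a+2\eta)^2-\eta^2}$. For $L\in(\pi/v_0)\N$ define the meromorphic function
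\begin{equation}\label{eq:R}
R(z)=\frac{\prod_{y\in\mathcal Z}(y-z)}{(z+1)^{N+|\mathcal Z|}\,\cosh\big(L\sqrt{(z+3\eta)^2-(a+2\eta)^2}\big)} .
\end{equation}
Let $\Omega$ be one of the two functions
\begin{equation}\label{eq:Omega}
\Omega(z)=\frac{R(z)}{z-\kappa},\qquad\text{or}\qquad \Omega(z)=\frac{R(z)}{(z-\kappa)(z-\kappa')}\quad\text{with }\kappa'\in[a,\kappa).
\end{equation}
Let $\mathcal L$ be the line $\re z=-2\eta$. Let $\xi$ be the signed measure which gives to each pole of $\Omega$ to the right of $\mathcal L$ a mass equal to its residue.

\begin{proposition}[Imitation]\label{prop:imit}
For all large $L$ the following holds, with $C$ independent of $L$ and $\kappa'$.
\begin{enumerate}
\item[(i)] Apart from $\kappa$ and $\kappa'$, the measure $\xi$ has $Lv_0/\pi$ atoms. They lie in $(-2\eta,a-\eta)$, and their total variation is at most $C$.
\item[(ii)] $|\Omega(z)|\le C(1+|z|)^{-N}$ for $z\in\mathcal L$.
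\item[(iii)] For all $x\in\R$,
\[
\int e^{zx}\,\xi(dz)=-\frac1{2\pi\ii}\int_{\mathcal L}e^{zx}\,\Omega(z)\,dz+\mathcal D(x),
\]
where $\mathcal D(x)=0$ for $x\le L$, and $\int e^{-yx}\mathcal D(x)\,dx=0$ for every $y\in\mathcal Z$.
\end{enumerate}
\end{proposition}

Thus, on $(-\infty,L]$, an atom of size $R(\kappa)$ at $\kappa$ is exactly a bounded combination of nuisance exponentials, plus exponentials whose exponents have negative real part. In the statistical problem the latter are dominated by an unidentifiable component. For small $\eta$, the size $R(\kappa)$ is roughly $\exp(-L\sqrt{\kappa^2-a^2})$, which matches Proposition \ref{prop:filter}. The set $\mathcal Z$ is needed only for unbounded kernels, that is, for $\alpha<0$.

\section{Estimation with an unbounded number of components}\label{sec:est}

We write $\vt=(H,\beta)$, and we fix a rectangle $K=[\underline H,\overline H]\times[\underline\beta,2]\subset(0,\infty)^2$ and a number $M>0$.

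It costs nothing to include fractional stable motions of higher order \citep[cf.][]{Kawai}. Fix an integer $k_0\ge1$, and call $\vt$ \emph{admissible} if $H<k_0$ or $H=1/\beta$. Let $\mathcal C_n$ be the Euclidean space of real vectors $\bc=(c_t)$, indexed by $t\in\{0,1/n,\dots,1\}$, such that $\sum_tc_tt^i=0$ for $0\le i<k_0$. For admissible $\vt$ and $\bc\in\mathcal C_n$, the integral
\begin{equation}\label{eq:Yc}
Y^{\vt}(\bc)=\int\phi_\bc(u)\,dZ^\beta_u,\qquad \phi_\bc(u)=\sum_tc_t(t-u)_+^\alpha,
\end{equation}
is well defined. We observe $X(\bc)=\sum_jb_jY^{\vt_j}(\bc)$ for all $\bc\in\mathcal C_n$, which amounts to observing the increments of order $k_0$. For $k_0=1$ this is the sample $X_{1/n},\dots,X_1$ from \eqref{eq:model}, with all symmetric stable L\'evy motions allowed as components.

Choose an integer $k\ge k_0$ with $k>\overline H+1/\underline\beta$. As in \citet{MP}, we use the increments and the weights
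\[
X_{l,n,\gamma}=\sum_{v=0}^k(-1)^v\binom kvX_{(l-v\gamma)/n},\qquad \tb_j=b_j^{\beta_j}\int|g_{\vt_j}(u)|^{\beta_j}du,
\]
where $g_\vt(u)=\sum_{v=0}^k(-1)^v\binom kv(u-v)_+^\alpha$. We identify the model with its \emph{mixing measure} $\mu=\sum_j\tb_j\delta_{\vt_j}$, and we denote the law of the sample by $\PP^n_\mu$. For $\lambda>0$, self-similarity gives
\begin{equation}\label{eq:cf}
\E\cos(\lambda X_{l,n,\gamma})=\varphi_\mu(\lambda,\gamma):=e^{-\psi_\mu(\lambda,\gamma/n)},\qquad \psi_\mu(\lambda,h)=\int_K\lambda^\beta h^{\beta H}\mu(d\vt).
\end{equation}
The right-hand side makes sense for every finite measure on $K$. We put $\kappa(\vt)=\frac12-\beta(H-H_1)$, so that $\kappa_j=\kappa(\vt_j)$, and $\theta_j=(\tb_j,H_j,\beta_j)$.

\begin{definition}
For $p\in\N$, $a\in[0,1/2)$ and $\tau>0$, the class $\mathcal M(p,a,\tau)$ consists of all measures $\mu=\sum_{j=1}^q\tb_j\delta_{\vt_j}$, with arbitrary $q\ge p$, such that
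\begin{itemize}
\item[(M1)] all $\vt_j\in K$ are admissible, $H_1=\min_jH_j$, and $\mu(K)\le M$;
\item[(M2)] $\tb_j\ge\tau$ and $\kappa_j\ge a+\tau$ for $j\le p$, and $\|\vt_i-\vt_j\|\ge\tau$ for $i<j\le p$;
\item[(M3)] $\kappa_j\le a$ for $j>p$.
\end{itemize}
\end{definition}

No separation and no lower bound on the weights is imposed on the components with $j>p$.

\subsection{Estimation via minimum distance}\label{sec:upper}

For integers $1\le\gamma\le n/k$ let $N_\gamma=\lfloor n/\gamma\rfloor-k+1$, and define
\[
\widehat\varphi_n(\lambda,\gamma)=\frac1{N_\gamma}\sum_{l=k}^{\lfloor n/\gamma\rfloor}\cos(\lambda X_{l\gamma,n,\gamma}),\qquad
\|f\|_n=\sum_{\gamma\le n/k}\frac1\gamma\sqrt{\frac n\gamma}\int_1^{n^k}|f(\lambda,\gamma)|\,\frac{d\lambda}\lambda .
\]
Let $\hmu$ minimize $\|\widehat\varphi_n-\varphi_\nu\|_n$ over all nonnegative measures $\nu$ on $K$ with $\nu(K)\le M$. This set is weakly compact and the criterion is continuous, so a measurable minimizer exists.

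The components are read off from the clusters of $\hmu$. Put $r=1/\log n$, and go through a finite $r/2$-net of $K$ in a fixed order. Keep a point $y$ if $\hmu(\mathbf B(y,r))\ge r$ and if $y$ is at distance more than $4r$ from all points kept before. For each kept point, record the mass and the barycentre of $\hmu$ on $\mathbf B(y,2r)$. This gives a finite list of triples $\widehat\theta=(\widehat b,\widehat H,\widehat\beta)$. The construction does not involve $p$, $q$, $a$ or $\tau$.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C=C(K,M,k,p,a,\tau)$ such that for every $\mu\in\mathcal M(p,a,\tau)$ the following holds with probability at least $1-C/\log n$. Exactly $p$ triples in the list satisfy $\kappa(\widehat H,\widehat\beta)>a+\tau/2$, and they can be numbered so that
\[
\|\widehat\theta_j-\theta_j\|\le(\log n)^C\,\min\Big\{n^{-\sqrt{\kappa_j^2-a^2}},\;C^q\,n^{-\kappa_j}\Big\},\qquad j=1,\dots,p.
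\]
\end{theorem}

For $p=1$ and large $n$, the triple $\widehat\theta_1$ is simply the one with the smallest Hurst index, because all the others satisfy $\widehat H\ge H_1+\tau/4$.

\subsection{Lower bounds via imitation}\label{sec:lower}

The least favourable nuisance components lie on a curve through $\vt_1$. For $z\le1/2$ define
\begin{equation}\label{eq:curve}
\vt(z)=(H(z),\beta(z))=
\begin{cases}
\big(H_1+\frac14-\frac z2,\;2\big), & \beta_1=2,\\[1ex]
\big(H_1-\frac1{\beta_1}+\frac1{\beta_1(1/2+z)},\;\beta_1(\frac12+z)\big), & \beta_1<2,
\end{cases}
\end{equation}
where $z>-1/2$ in the second case. Then $\vt(1/2)=\vt_1$ and $\kappa(\vt(z))=z$. In the first case the curve consists of Gaussian components. In the second case it consists of the components which have the same kernel exponent $\alpha$ as the leading one. We require the model to contain this curve up to the boundary $\kappa=0$:
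\begin{itemize}
\item[(C)] For some $\eta_0>0$ and all $z\in[-\eta_0,1/2]$, the point $\vt(z)$ lies in $K$ and is admissible.
\end{itemize}

\begin{remark}\label{rem:C}
Let $K$ be large enough. For $k_0=1$, condition (C) holds for fractional Brownian motions with $H_1<3/4$, for all stable L\'evy motions, and for all non-Gaussian lfsm with $H_1+1/\beta_1<1$. For $k_0\ge1+1/\beta_1$ it holds for every lfsm.
\end{remark}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu_\circ=\sum_{i=1}^p\tb_i\delta_{\vt_i}$ satisfy (M1), (M2) and (C), with $\mu_\circ(K)<M$, with $H_1<H_i$ for $i\ge2$, and with strict inequalities in (M2). Suppose that each component has $H_i<1$ or $H_i=1/\beta_i$. Let $j\le p$ be such that $\vt_j$ lies on the curve \eqref{eq:curve}; the choice $j=1$ is always possible.

Then, for every $\epsilon>0$ and all large $n$, there are $\mu_n,\mu_n'\in\mathcal M(p,a,\tau)$ with at most $\log n$ atoms, whose first $p$ components converge to those of $\mu_\circ$, such that
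\[
\TV\big(\PP^n_{\mu_n},\PP^n_{\mu_n'}\big)\to0\qquad\text{and}\qquad|\tb_j(\mu_n)-\tb_j(\mu_n')|\ge n^{-\sqrt{\kappa_j^2-a^2}-\epsilon}.
\]
The same statement holds with $H_j$ in place of $\tb_j$ and, if $\beta_1<2$, with $\beta_j$ in place of $\tb_j$.
\end{theorem}

For $p=1$, the two theorems and Le Cam's two-point argument answer the question of the introduction.

\begin{cor}\label{cor}
Let $0<s\le1/2$ and $0<\tau<\min(s,M)$. Let $\mathcal M=\mathcal M(1,\frac12-s,\tau)$, so that $\beta_j(H_j-H_1)\ge s$ for $j\ge2$. Suppose that (C) holds for at least one lfsm or stable L\'evy motion. Then, for every $\epsilon>0$,
\begin{align*}
\lim_{n\to\infty}\ \sup_{\mu\in\mathcal M}\PP^n_\mu\Big(\|\widehat\theta_1-\theta_1\|>n^{-\sqrt{s(1-s)}+\epsilon}\Big)&=0,\\
\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\mu\in\mathcal M}\PP^n_\mu\Big(\|\widetilde\theta-\theta_1\|>n^{-\sqrt{s(1-s)}-\epsilon}\Big)&\ge\frac12,
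\end{align*}
where the infimum runs over all estimators. The second statement remains true if $\vt_1$ is restricted to an arbitrary neighbourhood of any such motion.
\end{cor}

\subsection{Discussion}\label{sec:disc}

Table \ref{tab} shows how the exponents depend on what is known about $q$. The second bound in Theorem \ref{thm:upper} gives the rate $n^{-\kappa_j+o(1)}$ as long as $q=o(\log n)$, while Theorem \ref{thm:lower} needs no more than $\log n$ components. Hence $\log n$ is the critical order for the size of the model, and components beyond that number do not change the exponent.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Number of components & Leading component & Component $j\le p$\\ \hline\hline
fixed and known \citep{MP} & $1/2$ & $\kappa_j$\\
unknown, $q=o(\log n)$ & $1/2$ & $\kappa_j$\\
unknown, $q\le\log n$ & $\sqrt{s(1-s)}$ & $\sqrt{\kappa_j^2-a^2}$\\
unrestricted & $\sqrt{s(1-s)}$ & $\sqrt{\kappa_j^2-a^2}$
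\end{tabular}
\caption{Rate exponents, with $s=1/2-a$. The first row refers to the estimator without thresholds. The other rows are attained by the single estimator of Section \ref{sec:upper}, and the last two are optimal under the conditions of Theorem \ref{thm:lower}.}
\label{tab}
\end{table}

At $a=0$ the loss $\kappa_j-\omega_j$ is of second order in $a$, so barely identifiable nuisance components are almost harmless. At the other extreme, a small gap $s$ still gives an exponent close to $\sqrt s$, although the nuisance terms have relative size $n^{-s}$ in the characteristic exponent.

Our results determine exponents and leave the logarithmic factors open. In two situations we prove only the upper bound.\\

\noindent
\textbf{Case (i):} A subdominant component lies off the curve \eqref{eq:curve}. Then $\omega_j$ need not be optimal. For a stable component behind a Gaussian one and known $q$, the smooth thresholds of \citet{MP} already improve on $\kappa_j$.\\

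\noindent
\textbf{Case (ii):} We insist on $k_0=1$, and the curve leaves the range $H<1$ before it reaches $\kappa=0$. The rate in a neighbourhood of such a leading component may be faster. This does not affect the minimax rate over the whole class in Corollary \ref{cor}. By Remark \ref{rem:C}, the case does not arise once nuisance components of higher order are allowed.

\appendix

\section{Exponential sums}\label{app:A}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
The mean of $x\mapsto e^{y\cdot x}$ over the sphere of radius $\ell$ in $\R^3$ equals $\sinh(\ell\sqrt{y\cdot y})/(\ell\sqrt{y\cdot y})$. This holds for real $y$, and hence for complex $y$. The choice $y=(z,\ii a,0)$ gives the classical identity
\[
S_\ell(z)+S_\ell(-z)=\frac{2\sinh(\ell\sqrt{z^2-a^2})}{\sqrt{z^2-a^2}} .
\]
Since $|J_0|\le1$, we have $|S_\ell^{(i)}(-z)|\le\ell^{i+1}$ for $z\ge0$. The right-hand side is at most $2\ell$ in absolute value for $0\le z\le a$, and at least $2\ell$ for $z>a$. This proves the first two claims. On a compact subset of $(a,\infty)$ the right-hand side is of exact order $e^{\ell\sqrt{z^2-a^2}}$, and each derivative costs at most a factor $C\ell$. The remaining claims follow.
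\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:imit}]
Put $\zeta=z+3\eta$, $A=a+2\eta$ and $E(z)=\cosh(L\sqrt{\zeta^2-A^2})$. The function $E$ is entire, and $\mathcal L$ is the line $\re\zeta=\eta$.

\underline{Claim (i):} The zeros of $E$ are given by $\zeta^2=A^2-(i-\frac12)^2\pi^2/L^2$, $i\in\N$, so $\zeta$ is real or purely imaginary. Those with $\re\zeta>\eta$ correspond to $i\le Lv_0/\pi$ and satisfy $\eta<\zeta<A$, that is, $-2\eta<z<a-\eta$. At such a zero, $|E'|=L\zeta/\sqrt{A^2-\zeta^2}\ge L\eta/A$. Its distance to $\kappa$ and $\kappa'$ is at least $\eta$. Hence each of these residues is real and at most $C/L$ in absolute value.

\underline{Claim (ii):} It suffices to show that $|E|\ge1/2$ on $\mathcal L$. Write $\zeta=\eta+\ii t$ and $\sqrt{\zeta^2-A^2}=u+\ii v$. Then $uv=\eta t$ and $v^2-u^2=v_0^2+t^2$, so that
\[
v^2(1-u^2/\eta^2)=v_0^2+u^2,\qquad |E|^2=\sinh^2(Lu)+\cos^2(Lv).
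\]
If $|u|\ge1/L$, then $|E|\ge1$. Otherwise $|v|=v_0+\mathcal O(L^{-2})$, and $Lv_0\in\pi\N$ gives $\cos^2(Lv)\ge1/4$ for large $L$.

\underline{Claim (iii):} Fix $L$. For large $|\zeta|$, one branch of the root is $\zeta+\mathcal O(1/|\zeta|)$. If also $\re\zeta\ge\eta$, then $|E|\ge\sinh(L(\re\zeta-\eta/2))$, and therefore
\begin{equation}\label{eq:decay}
|\Omega(z)|\le C_L\,|z|^{-N}e^{-L\re z}.
\end{equation}
The residue theorem now yields the stated formula with
\[
\mathcal D(x)=\frac1{2\pi\ii}\int_{\re z=\sigma}e^{zx}\,\Omega(z)\,dz\qquad\text{for any }\sigma>1/2 .
\]
For $x\le L$, we let $\sigma\to\infty$ and obtain $\mathcal D(x)=0$ from \eqref{eq:decay}. Moreover $\mathcal D(x)=\mathcal O(e^{\sigma x})$ for every $\sigma>1/2$, so $e^{-yx}\mathcal D(x)$ is integrable for $y>1/2$. Fourier inversion on the line $\re z=y$ gives $\int e^{-yx}\mathcal D(x)dx=\Omega(y)$, which vanishes for $y\in\mathcal Z$.
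\end{proof}

\section{Proofs of the main results}\label{app:B}

Section \ref{app:var} gives a variance bound which is uniform in $q$, and Section \ref{app:upper} proves Theorem \ref{thm:upper}. The hypotheses for Theorem \ref{thm:lower} are constructed in Section \ref{app:hyp}. We show that they cannot be distinguished in Section \ref{app:gauss} for $\beta_1=2$, and in Section \ref{app:stable} for $\beta_1<2$. Throughout, $n$ is sufficiently large.

\subsection{A variance bound}\label{app:var}

On $K$ we have $\alpha\beta=\beta H-1\ge\underline\beta\,\underline H-1>-1$, and $|g_\vt(u)|\le Cu^{\alpha-k}$ for $u\ge k+1$. Hence, for $i\ge0$,
\begin{equation}\label{eq:mi}
m_i:=\sup_{\vt\in K}\Big(\int_i^{i+1}|g_\vt|^\beta\Big)^{1/2}\le C(1+i)^{-(1+\underline\beta(k-\overline H))/2},
\end{equation}
and this sequence is summable by the choice of $k$. The function $\vt\mapsto\int|g_\vt|^\beta$ is continuous by dominated convergence. It is bounded below by $\int_0^1u^{\alpha\beta}du=1/(\beta H)$.

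\begin{lemma}\label{lem:var}
For every finite mixture of admissible components in $K$, all $\lambda>0$ and all $\gamma\le n/k$, we have $\Var\widehat\varphi_n(\lambda,\gamma)\le C\gamma/n$.
\end{lemma}

\begin{proof}
Let $h=\gamma/n$ and $\psi=\psi_\mu(\lambda,h)$. Let $U,U'$ be two of the variables $\lambda X_{i\gamma,n,\gamma}$ whose indices $i$ differ by $l\ge0$. Then $\E\cos(U\pm U')=e^{-\psi_\pm}$, where
\[
\psi_\pm=\int_K\lambda^\beta h^{\beta H}\,\frac{\int|g_\vt(u)\pm g_\vt(u+l)|^\beta du}{\int|g_\vt(u)|^\beta du}\,\mu(d\vt).
\]
The Cauchy--Schwarz inequality for a fractional Brownian motion with index $\beta/2$ reads $\big||x\pm y|^\beta-|x|^\beta-|y|^\beta\big|\le2|xy|^{\beta/2}$. Therefore $|\psi_\pm-2\psi|\le\rho_l\psi$ with $\rho_l=C\sum_im_im_{i+l}$. If $\rho_l\le1$, then $\psi_\pm\ge\psi$ and
\[
|\Cov(\cos U,\cos U')|\le\frac12\sum_\pm\big|e^{-\psi_\pm}-e^{-2\psi}\big|\le\rho_l\,\psi e^{-\psi}\le\rho_l .
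\]
If $\rho_l>1$, the same bound is trivial. Since $\sum_l\rho_l<\infty$ and $N_\gamma\ge n/(2k\gamma)$, the claim follows.
\end{proof}

\subsection{The minimum distance estimator}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:var} gives $\E\|\widehat\varphi_n-\varphi_\mu\|_n\le C\log^2n$. By Markov's inequality and the definition of $\hmu$,
\begin{equation}\label{eq:event}
\|\varphi_{\hmu}-\varphi_\mu\|_n\le2\|\widehat\varphi_n-\varphi_\mu\|_n\le\log^3n
\end{equation}
with probability at least $1-C/\log n$. We work on this event, and the rest of the proof is deterministic. For $h\in(0,1]$ and $v\in[0,2p+1]$ put
\[
F(h,v)=(\psi_{\hmu}-\psi_\mu)(e^vh^{-H_1},h)=\int h^{1/2-\kappa(\vt)}e^{\beta v}\,(\hmu-\mu)(d\vt).
\]
For $h\ge1/n$, the argument $\lambda=e^vh^{-H_1}$ lies in $[1,n^k]$.

\medskip\noindent
\underline{Passing to the exponents:}
Consider the points $(\lambda,h)=(e^vh^{-H_1},\gamma/n)$ with $\gamma\le n/\log^8n$. As $H_1$ is the smallest Hurst index, $\psi_\mu(e^vh^{-H_1},h)\le C_0$ for all $h\le1$. Since $\hmu$ is nonnegative and $K$ is compact, $\psi_{\hmu}$ changes at most by a constant factor $C_1$ when $(\gamma,v)$ is replaced by any other point of $[\gamma,2\gamma]\times[0,2p+1]$. If $\psi_{\hmu}$ exceeded $C_1(C_0+1)$ at one of our points, then $|\varphi_{\hmu}-\varphi_\mu|\ge c$ on the whole of this block. This would give $\|\varphi_{\hmu}-\varphi_\mu\|_n\ge c\sqrt{n/\gamma}\ge c\log^4n$, contrary to \eqref{eq:event}. So both exponents are bounded at these points, and $|F|\le C|\varphi_{\hmu}-\varphi_\mu|$ there. Consequently,
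\begin{equation}\label{eq:sumF}
\sum_{\gamma\le n/\log^8n}\frac1\gamma\sqrt{\frac n\gamma}\int_0^{2p+1}|F(\gamma/n,v)|\,dv\le C\log^3n .
\end{equation}

\medskip\noindent
\underline{Passing to real lags:}
Let $\log^2n\le y\le n/(2\log^8n)$ and $m=\lceil\log n\rceil$. We interpolate $f=F(\cdot/n,v)$ at the $2m$ integers $\lfloor y\rfloor-m+1,\dots,\lfloor y\rfloor+m$. At the point $y$, each Lagrange basis polynomial is at most $(m!)^2/(m!(m-1)!)=m$ in absolute value. The function $f$ is holomorphic in the right half-plane, and it is bounded by $n^C$ at points of modulus between $1$ and $n$. Cauchy's estimate on discs of radius $y/4$ bounds the interpolation error by $n^C(4m/y)^{2m}\le1/n$. Thus
\[
|F(y/n,v)|\le m\sum_{|\gamma-y|\le m}|F(\gamma/n,v)|+1/n .
\]
We integrate this against $\sqrt{n/y}\,dy/y$, substitute $x=\log(n/y)$, and use \eqref{eq:sumF}. For $0\le x\le\log(2\log^8n)$ we use the trivial bound $|F(e^{-x},v)|\le Ce^{Cx}$. This yields
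\[
\int_0^{\log n-2\log\log n}\int_0^{2p+1}\Big|\int e^{\kappa x+\beta v}\,d(\hmu-\mu)\Big|\,dv\,dx\le(\log n)^C ,
\]
where $\kappa=\kappa(\vt)$. Set $\ell=\log n-3\log\log n$ and $w(\vt)=\int_0^1\int_0^1e^{\kappa x+\beta v}dx\,dv$. The function $w$ is smooth and bounded away from zero on $K$. Integration over unit squares gives
\begin{equation}\label{eq:moments}
\Big|\int e^{\kappa x+\beta v}\,w\,d(\hmu-\mu)\Big|\le(\log n)^C,\qquad0\le x\le\ell+2p,\quad0\le v\le2p .
\end{equation}

\medskip\noindent
\underline{Two filters:}
Let $S$ be the function $S_\ell$ of Proposition \ref{prop:filter} or, if $q\le\ell/2$, the function
\[
S(z)=e^{(\ell-2q)z}\prod_{j=p+1}^q\Big(\frac{e^z-e^{\kappa_j}}3\Big)^2 .
\]
Both choices have the following properties.
\begin{itemize}
\item[(a)] $S(z)=\int e^{zx}\pi(dx)$ for a signed measure $\pi$ on $[0,\ell]$ of total variation at most $\ell$.
\item[(b)] $S\ge-3\ell$ on $\R$, and $|S(\kappa_j)|\le3\ell$ for $j>p$.
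\item[(c)] $S>0$, $|S'|\le C\ell S$ and $|S''|\le C\ell^2S$ on $[a+\tau/4,\,\frac12+2\overline H]$.
\end{itemize}
For $j\le p$, the value $S(\kappa_j)$ is at least $(\log n)^{-C}n^{\omega_j}$ for the first filter, and at least $(\log n)^{-C}C^{-q}n^{\kappa_j}$ for the second.

The map $\vt\mapsto\zeta(\vt)=(e^{\kappa(\vt)},e^\beta)$ is smooth and bi-Lipschitz on $K$, uniformly in $H_1$. Write $\zeta_j=\zeta(\vt_j)$. Let $P$ be a polynomial in $\zeta$ of degree at most $2p$, with largest coefficient $\|P\|$ in absolute value. By (a) and \eqref{eq:moments}, $|\int P(\zeta)S(\kappa)w\,d(\hmu-\mu)|\le(\log n)^C\|P\|$. By (b) and the bound $M$ on both total masses, we may drop the negative part of $S$ and the atoms $j>p$ at a cost of $C\ell\|P\|$. With $S^+=\max(S,0)$ we obtain
\begin{equation}\label{eq:test}
\Big|\int P(\zeta)\,S^+(\kappa)\,w\,d\hmu-\sum_{j\le p}\tb_j\,P(\zeta_j)\,S(\kappa_j)\,w(\vt_j)\Big|\le(\log n)^C\|P\| .
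\end{equation}
Let $d(\vt)=\min_{j\le p}\|\vt-\vt_j\|$. The polynomial $\prod_{j\le p}\|\zeta-\zeta_j\|^2$ vanishes at all $\zeta_j$ and is at least $c\,d(\vt)^2$. Hence
\begin{equation}\label{eq:conc}
\int d(\vt)^2\,S^+(\kappa(\vt))\,\hmu(d\vt)\le(\log n)^C .
\end{equation}

\medskip\noindent
\underline{Local masses and barycentres:}
Fix $j\le p$ and a Borel set $U\subset K$ with $\mathbf B(\vt_j,r/2)\cap K\subset U\subset\mathbf B(\vt_j,4r)$. Let $f$ be one of the functions $1$, $H-H_j$, $\beta-\beta_j$, and put $\Phi=f\,S(\kappa_j)/(S(\kappa)w)$ on $\mathbf B(\vt_j,4r)\cap K$. By (c) and $\ell r\le1$, the function $\Phi$ is bounded there, and its first and second derivatives are $\mathcal O(\log n)$ and $\mathcal O(\log^2n)$.

Let $P$ be the product of $\prod_{i\le p,\,i\ne j}\|\zeta-\zeta_i\|^2$ and an affine function of $\zeta$, chosen so that $P(\zeta)$ and $\Phi$ have the same value and gradient at $\vt_j$. Then $\|P\|\le C\log n$, and
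\[
|P(\zeta(\vt))-\Phi(\vt)\mathbf 1_U(\vt)|\le C(\log n)^3\,d(\vt)^2,\qquad\vt\in K .
\]
On $U$ this is Taylor's formula. Outside $U$ it follows from the product form of $P$ and from $\|\vt-\vt_j\|\ge r/2$. Inserting this bound into \eqref{eq:test} and using \eqref{eq:conc}, we find
\begin{equation}\label{eq:local}
\Big|\int_Uf\,d\hmu-\tb_jf(\vt_j)\Big|\le\frac{(\log n)^C}{S(\kappa_j)} .
\end{equation}
Since $\tb_j\ge\tau$, the mass and the barycentre of $\hmu$ on $U$ satisfy the bound of the theorem. If $q>\ell/2$, the second filter is not needed, because then $C^qn^{-\kappa_j}\ge1$ for large $C$.

\medskip\noindent
\underline{The list:}
By \eqref{eq:conc} for the first filter, the set $\{\kappa\ge a+\tau/4,\ d\ge r/2\}$ has $\hmu$-mass at most $(\log n)^Cn^{-\tau/4}<r$. So every kept point $y$ with $\kappa(y)\ge a+\tau/3$ lies within $3r/2$ of some $\vt_j$, $j\le p$. Kept points are more than $4r$ apart, so there is at most one for each $j$.

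Conversely, a point $y'$ of the net within $r/2$ of $\vt_j$ satisfies $\hmu(\mathbf B(y',r))\ge\tau/2$ by \eqref{eq:local}. Hence some kept point $y$ lies within $4r$ of $y'$, and thus within $3r/2$ of $\vt_j$. The set $U=\mathbf B(y,2r)\cap K$ is of the kind considered in \eqref{eq:local}. All other kept points have $\kappa(y)<a+\tau/3$, so their barycentres have $\kappa<a+\tau/2$.
\end{proof}

\subsection{The two hypotheses}\label{app:hyp}

We use the classical formula
\begin{equation}\label{eq:power}
|x|^\beta=\varsigma(\beta)\int_\R\frac{1-\cos(xy)}{|y|^{1+\beta}}\,dy,\qquad\varsigma(\beta)=\frac{\Gamma(1+\beta)\sin(\pi\beta/2)}\pi,\qquad0<\re\beta<2 .
\end{equation}
By Stirling's formula, $|\varsigma(\beta)|\le C(1+|\beta|)^{\re\beta+1/2}$ on each vertical line in the right half-plane.

It is convenient to renormalize the components on the curve \eqref{eq:curve}. We define the \emph{natural weight} of $bY^{\vt(z)}$, and an auxiliary function $\chi$, by
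\[
\begin{array}{lll}
b^{\beta(z)}, & \chi(z)=1, & \text{if }\beta_1<2,\\[.5ex]
b^2\,\Gamma(H(z)+\frac12)^2/\pi,\qquad & \chi(z)=\varsigma(2H(z)),\qquad & \text{if }\beta_1=2 .
\end{array}
\]
The ratio of $\tb$ and the natural weight is a continuous positive function of $z$. Let $\kappa=\kappa_j$, and let $w_j$ be the natural weight of the $j$-th component of $\mu_\circ$. Note that $\chi(\kappa)>0$, because $H_j<1$ in the Gaussian case.

Fix a small $\eta<\min(1/8,\eta_0/2)$ and put $\varepsilon_n=n^{-\eta}$. We apply Proposition \ref{prop:imit} with $N=2k_0+2$, and with the smallest $L\in(\pi/v_0)\N$ such that $L\ge(1+\eta)\log n$. The set $\mathcal Z$ does not depend on $n$. It is empty unless $\beta_1<2$ and $H_1<1/\beta_1$, in which case it is specified in \eqref{eq:Z}. By \eqref{eq:R},
\begin{equation}\label{eq:sep}
e_n:=\varepsilon_n\,\chi(\kappa)R(\kappa)\asymp n^{-\eta-(1+\eta)\sqrt{(\kappa+3\eta)^2-(a+2\eta)^2}} .
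\end{equation}
For the statement on $\tb_j$ we take the first function in \eqref{eq:Omega}. For $H_j$ and $\beta_j$ we take the second, with $\kappa'=\kappa-e_n/w_j$.

Let $\nu_\circ$ be the measure on the $z$-axis which carries the natural weights of those components of $\mu_\circ$ that lie on the curve. For a small constant $\varrho>0$ put
\[
\nu_0=\nu_\circ+\varrho\,\delta_{-2\eta}+\varrho\,\mathbf 1_{(-2\eta,a-\eta)}\,|\chi\xi|,\qquad\nu_1=\nu_0-\varepsilon_n\,\chi\xi .
\]
In the first case, $\nu_1$ has mass $w_j-e_n$ at $\kappa$. In the second case it has mass zero at $\kappa$, and its mass at $\kappa'$ is
\[
w_j\,\frac{\chi(\kappa')R(\kappa')}{\chi(\kappa)R(\kappa)}=w_j\big(1+\mathcal O(Le_n)\big).
\]
In both cases the atoms in $(-2\eta,a-\eta)$ are multiplied by $1\pm\varepsilon_n/\varrho$, so $\nu_1\ge0$.

The model $\mu_n$ (resp.\ $\mu_n'$) consists of the components described by $\nu_0+\varrho\delta_{-2\eta}$ (resp.\ $\nu_1+\varrho\delta_{-2\eta}$), together with the components of $\mu_\circ$ off the curve. By Proposition \ref{prop:imit}(i), the total mass is at most $M$ if $\varrho$ is small, and the number of atoms is at most $p+1+Lv_0/\pi\le\log n$. If the leading component is moved, all exponents \eqref{eq:kappa} change by $\mathcal O(e_n)$. This is absorbed by the margin $\eta$ and by the strict inequalities assumed for $\mu_\circ$. Hence $\mu_n,\mu_n'\in\mathcal M(p,a,\tau)$.

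The parameter in question differs between the two models by at least $ce_n$. By \eqref{eq:sep}, this exceeds $n^{-\omega_j-\epsilon}$ if $\eta$ is small. To prove Theorem \ref{thm:lower}, it remains to show that the total variation distance tends to zero. The components off the curve are independent noise with the same law under both hypotheses, so we may omit them.

\subsection{The Gaussian case}\label{app:gauss}

\begin{proof}[Proof of Theorem \ref{thm:lower} for $\beta_1=2$]
For $\bc\in\mathcal C_n$ let $\widehat\bc(\lambda)=\sum_tc_te^{\ii\lambda t}$. This function has a zero of order at least $k_0$ at the origin. For $0<\re H<k_0$ put $Q_H(\bc)=\int|\widehat\bc(\lambda)|^2|\lambda|^{-1-2H}d\lambda$. By Plancherel's theorem, a component with natural weight one has covariance form $Q_{H(z)}$. Moreover,
\[
\varsigma(2H)\,Q_H(\bc)=-\sum_{t\ne t'}c_tc_{t'}|t-t'|^{2H}.
\]
This follows from \eqref{eq:power} for $\re H<1$, and by analytic continuation in general.

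Let $\Sigma_0,\Sigma_1$ be the covariance forms under the two hypotheses. We have $|t-t'|^{2H(z)}=|t-t'|^{2H_1+1/2}e^{zx}$ with $x=-\log|t-t'|\le\log n\le L$. So the term $\mathcal D$ in Proposition \ref{prop:imit}(iii) does not contribute, and
\[
\Sigma_1(\bc)-\Sigma_0(\bc)=-\varepsilon_n\int\chi(z)Q_{H(z)}(\bc)\,\xi(dz)=\frac{\varepsilon_n}{2\pi\ii}\int_{\mathcal L}\chi(z)\,Q_{H(z)}(\bc)\,\Omega(z)\,dz .
\]
On $\mathcal L$ we have $\re H(z)=H_*:=H_1+\frac14+\eta$, and $H_*<k_0$ by (C). Proposition \ref{prop:imit}(ii) gives
\begin{equation}\label{eq:sandwich}
|\Sigma_1(\bc)-\Sigma_0(\bc)|\le C\varepsilon_nQ_{H_*}(\bc),\qquad\text{while}\qquad\Sigma_0(\bc)\ge c\,Q_{H_1}(\bc).
\end{equation}

We claim that the eigenvalues of $Q_{H_*}$ relative to $Q_{H_1}$ are square summable, uniformly in $n$. For $k_0=1$ this is a consequence of the equivalence theorem of \citet{vZ}; here is a direct proof for all $k_0$. There is a Schwartz function $\phi$, independent of $n$, such that $\widehat\bc=\widehat\bc*\phi$ for all $\bc$. The Cauchy--Schwarz inequality gives
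\[
|\widehat\bc^{(i)}(\lambda)|^2\le C(1+|\lambda|)^{1+2H_1}Q_{H_1}(\bc),\qquad0\le i\le k_0 .
\]
By Taylor's formula, $|\widehat\bc(\lambda)|^2\le C|\lambda|^{2k_0}Q_{H_1}(\bc)$ for $|\lambda|\le1$. Let $(\bc_i)$ be a $Q_{H_1}$-orthonormal basis which diagonalizes $Q_{H_*}$, and consider the probability densities $f_i(\lambda)=|\widehat\bc_i(\lambda)|^2|\lambda|^{-1-2H_1}$. Bessel's inequality yields
\[
\sum_if_i(\lambda)\le C\quad(|\lambda|>1),\qquad\sum_if_i(\lambda)\le C|\lambda|^{2k_0-1-2H_1}\quad(|\lambda|\le1).
\]
The eigenvalues are $\int|\lambda|^{-1/2-2\eta}f_i(\lambda)d\lambda$. Their parts from $|\lambda|\le1$ have a bounded sum, because $H_*<k_0$. By Jensen's inequality, the squares of their parts from $|\lambda|>1$ sum to at most $C\int_1^\infty\lambda^{-1-4\eta}d\lambda$. This proves the claim.

By the min-max principle and \eqref{eq:sandwich}, the Hilbert--Schmidt norm of $Q_{H_*}$ relative to $\Sigma_0$ is bounded as well. Let $\sigma_i$ be the eigenvalues of $\Sigma_1-\Sigma_0$ relative to $\Sigma_0$. Evaluating \eqref{eq:sandwich} on the corresponding $\Sigma_0$-orthonormal eigenvectors, we get $\sum_i\sigma_i^2\le C\varepsilon_n^2$. The Kullback--Leibler divergence $\frac12\sum_i(\sigma_i-\log(1+\sigma_i))$ therefore tends to zero, and Pinsker's inequality completes the proof.
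\end{proof}

\subsection{The non-Gaussian case}\label{app:stable}

Let $\beta_1<2$. All components on the curve have the same exponent $\alpha=H_1-1/\beta_1\in(-1/\beta_1,1)$. Put $\beta_*=\beta(-2\eta)<\beta_1/2$. We regard random linear functionals on $\mathcal C_n$ as random vectors in $\mathcal C_n$. Under hypothesis $i\in\{0,1\}$ the sample is $W_i+Y$, where
\[
W_i(\bc)=\int\phi_\bc\,dZ^{(i)},\qquad\Psi_i(\lambda)=\int|\lambda|^{\beta(z)}\nu_i(dz),
\]
and $Z^{(i)}$ is a L\'evy process with exponent $\Psi_i$. The vector $Y$ is independent of $W_i$ and stems from the additional atom $\varrho\delta_{-2\eta}$. We first show that $Y$ masks small shifts. It then suffices to couple $W_0$ and $W_1$ closely.

\begin{lemma}\label{lem:smooth}
There is $J=J(\alpha,\beta_*)$ such that $\sup_{\|y\|\le n^{-J}}\TV(Y,Y+y)\to0$.
\end{lemma}

\begin{proof}
Write the $\beta_*$-stable process that drives $Y$ as a Brownian motion, time-changed by an independent $\beta_*/2$-stable subordinator $\mathcal A$. Let $h=n^{-C_0}$ for a large constant $C_0=C_0(\alpha)$. For each sampling time $t$ put $I_t^-=[t-2h,t-h]$ and $I_t^+=[t+h,t+2h]$. It suffices to treat the contribution of these intervals to $Y$, since the rest is independent of it. Given $\mathcal A$, this contribution is Gaussian, with covariance form proportional to $\sum_{t,\pm}\int_{I_t^\pm}\phi_\bc^2\,d\mathcal A$.

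Let $\max_t|c_t|=1$, and let $t$ attain the maximum. On $[t-2h,t+2h]$, the sum of all other terms of $\phi_\bc$ has derivative at most $Cn^{2-\alpha}$ in absolute value. As $\alpha<1$, we can choose $C_0$ so large that
\[
|\phi_\bc(u)-\phi_\bc(u')|\ge ch^\alpha-Cn^{2-\alpha}h\ge\tfrac c2h^\alpha\qquad\text{for all }u\in I_t^-,\ u'\in I_t^+ .
\]
Hence $|\phi_\bc|\ge ch^\alpha/4$ throughout at least one of the two intervals. The Laplace transform of $\mathcal A_1$ gives $\PP(\mathcal A_1\le1/n)\le\exp(1-cn^{\beta_*/2})$. So, with probability tending to one, the increments of $\mathcal A$ over all $2(n+1)$ intervals exceed $h^{2/\beta_*}/n$. On this event the smallest eigenvalue of the conditional covariance is at least $c\,h^{2\alpha+2/\beta_*}n^{-2}$, and the claim follows.
\end{proof}

Next we introduce an intermediate exponent,
\[
\Psi_2(\lambda)=\Psi_0(\lambda)+\frac{\varepsilon_n}{2\pi\ii}\int_{\mathcal L}|\lambda|^{\beta(z)}\,\Omega(z)\,dz .
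\]
It is real because $\Omega(\bar z)=\overline{\Omega(z)}$. Since $|\lambda|^{\beta(z)}=|\lambda|^{\beta_1/2}e^{z\beta_1\log|\lambda|}$, Proposition \ref{prop:imit}(iii) shows that
\begin{equation}\label{eq:Delta}
\Delta(\lambda):=\Psi_1(\lambda)-\Psi_2(\lambda)=-\varepsilon_n|\lambda|^{\beta_1/2}\,\mathcal D(\beta_1\log|\lambda|).
\end{equation}
In particular, $\Delta(\lambda)=0$ for $|\lambda|\le\Lambda:=e^{L/\beta_1}$. Put $T=n^\eta$.

\begin{lemma}\label{lem:hell}
The function $\Psi_2$ is the exponent of a symmetric L\'evy process $Z^{(2)}$, and $\Psi_0/2\le\Psi_2\le2\Psi_0$. The total variation distance between the increments of $Z^{(0)}$ and $Z^{(2)}$ on $[-T,1]$ tends to zero.
\end{lemma}

\begin{proof}
The L\'evy density $f_0$ of $\Psi_0$ satisfies $f_0(y)\ge c(|y|^{-1-\beta_1}+|y|^{-1-\beta_*})$. By \eqref{eq:power}, Proposition \ref{prop:imit}(ii) and Fubini's theorem, $\Psi_2(\lambda)=\int(1-\cos\lambda y)f_2(y)dy$ for an even real function $f_2$ with $|f_2-f_0|\le C\varepsilon_n|y|^{-1-\beta_*}$. Hence $f_0/2\le f_2\le2f_0$. Since $2\beta_*<\beta_1$,
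\[
\int\big(\sqrt{f_2}-\sqrt{f_0}\big)^2\le C\varepsilon_n^2\Big(\int_0^1y^{-1+\beta_1-2\beta_*}dy+\int_1^\infty y^{-1-\beta_*}dy\Big)\le C\varepsilon_n^2 .
\]
The Hellinger affinity of the two Poisson measures of jumps on $[-T,1]$ is $\exp\big(-\frac{T+1}2\int(\sqrt{f_2}-\sqrt{f_0})^2\big)$, and this tends to one. By symmetry no compensator is needed, so both processes are the same function of their jumps.
\end{proof}

To compare $Z^{(1)}$ and $Z^{(2)}$, fix $m\in\N$. Let $V$ be the space of functions on $(0,1)$ spanned by $x^\alpha,1,x,\dots,x^m$, with a fixed basis and a fixed norm. For an interval $I$ with right endpoint $t_I$, let $\Xi_I^{(i)}$ be the vector of the integrals
\[
\int_If\big((t_I-u)/|I|\big)\,dZ^{(i)}_u,
\]
where $f$ runs through the basis. If $\alpha<0$, we put $\rho=-1/\alpha$. Then $\rho>\beta_1$, and for a constant $B$ we choose
\begin{equation}\label{eq:Z}
\mathcal Z=\Big\{\frac{i\rho+l}{\beta_1}-\frac12\;:\;i\ge1,\ l\ge0\text{ integers},\ i\rho+l\le B\Big\}\subset(1/2,\infty).
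\end{equation}

\begin{lemma}\label{lem:block}
If $B=B(m,\eta,\beta_*)$ is large enough, then $\TV(\Xi_I^{(1)},\Xi_I^{(2)})\le Cn^{-3}$ for all intervals with $\frac12n^{-1-\eta/4}\le|I|\le1$.
\end{lemma}

\begin{proof}
Let $\lambda_I=|I|^{-1/\beta_1}\ge1$. The exponent of $\lambda_I\Xi_I^{(i)}$, viewed as a function on $V$, is $\psi_i(f)=|I|\int_0^1\Psi_i(\lambda_If(x))dx$. For $i=1,2$ we have
\begin{equation}\label{eq:psi}
\psi_i(f)\le C\|f\|^{\beta_*}\quad(\|f\|\le1),\qquad\psi_i(f)\ge c\|f\|^{\beta_*}\quad(\|f\|\ge1).
\end{equation}
Indeed, $\int_0^1|f|^\beta\asymp\|f\|^\beta$ uniformly in $\beta\in[\beta_*,\beta_1]$, by compactness. All indices in $\Psi_0$ and $\Psi_1$ lie in this range. The leading one is $\beta_1-\mathcal O(e_n)$ and has weight bounded below, and $e_n\log\lambda_I\to0$. Finally, $\Psi_2\asymp\Psi_0$.

Let $\|f\|\le n^{\eta/8}$, and write $\lambda_If(x)=bx^\alpha+P(x)$ with a polynomial $P$. Both $|b|$ and the maximum of $|P|$ on the complex unit disc are at most $A:=C\lambda_In^{\eta/8}$. Since $\Lambda\ge n^{(1+\eta)/\beta_1}$ and $\beta_1<2$, we have $A/\Lambda\le Cn^{-\eta/4}$. We claim that
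\begin{equation}\label{eq:claim}
\Big|\int_0^1\Delta(\lambda_If(x))\,dx\Big|\le Cn^{2-B\eta/4}.
\end{equation}
If $\alpha\ge0$ or $b=0$, the integrand vanishes by \eqref{eq:Delta}. So let $\alpha<0$ and, as $\Delta$ is even, $b>0$. Then $\lambda_If\ge-A>-\Lambda$, so only the values $w=\lambda_If(x)>\Lambda$ matter. For $w>\Lambda$ and $x\in(0,1)$, the equation $w=\lambda_If(x)$ is equivalent to
\[
x=y_1\big(1-y_2P(x)/A\big)^{-\rho},\qquad y_1=(b/w)^\rho,\quad y_2=A/w .
\]
For complex $|y_1|\le2^{-\rho-1}$ and $|y_2|\le1/2$, the right-hand side is holomorphic in $x$ and bounded by $1/2$ on the closed unit disc. By Rouch\'e's theorem there is exactly one solution in the disc, and it is simple. It is therefore a holomorphic function of $(y_1,y_2)$, bounded by one. It vanishes for $y_1=0$. For $y_1>0$ and real $y_2$ it is real by uniqueness, and hence positive. Cauchy's estimates give
\[
x(w)=\sum_{i\ge1,\,l\ge0}F_{il}\,w^{-i\rho-l},\qquad|F_{il}|\le(CA)^{i\rho+l},\qquad w>\Lambda .
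\]
The map $w\mapsto x(w)$ is a smooth bijection from $(\Lambda,\infty)$ onto $\{\lambda_If>\Lambda\}$. It tends to zero at infinity, so it is decreasing. A change of variables yields
\[
\int_0^1\Delta(\lambda_If(x))\,dx=\sum_{i\ge1,\,l\ge0}(i\rho+l)\,F_{il}\int_\Lambda^\infty\Delta(w)\,w^{-i\rho-l-1}dw .
\]
For $w\ge1$ we have $|\Delta(w)|\le\Psi_1(w)+\Psi_2(w)\le Cw^{\beta_1}$. As $\rho>\beta_1$, the term $(i,l)$ is at most $C\Lambda^{\beta_1}(CA/\Lambda)^{i\rho+l}$, even with $|\Delta|$ in place of $\Delta$. This justifies the termwise integration. By \eqref{eq:Delta}, the inner integral equals
\[
-\frac{\varepsilon_n}{\beta_1}\int e^{-yx}\mathcal D(x)\,dx,\qquad y=\frac{i\rho+l}{\beta_1}-\frac12 .
\]
It vanishes for $i\rho+l\le B$, by \eqref{eq:Z} and Proposition \ref{prop:imit}(iii). The remaining terms sum to at most $C\Lambda^{\beta_1}(A/\Lambda)^B$, and $\Lambda^{\beta_1}=e^L\le n^2$. This proves \eqref{eq:claim}.

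Let $D=\dim V$. We use \eqref{eq:claim} for $\|f\|\le n^{\eta/8}$, and the lower bound in \eqref{eq:psi} otherwise, to obtain
\[
\int_V\big|e^{-\psi_1(f)}-e^{-\psi_2(f)}\big|\,df\le Cn^{2+D\eta/8-B\eta/4}.
\]
By Fourier inversion, the densities of the two vectors $\lambda_I\Xi_I^{(i)}$ differ by at most this amount. By the upper bound in \eqref{eq:psi} and the truncation inequality for characteristic functions, each vector lies outside the ball of radius $n^{3/\beta_*}$ with probability at most $Cn^{-3}$. Hence
\[
\TV(\Xi_I^{(1)},\Xi_I^{(2)})\le Cn^{-3}+Cn^{3D/\beta_*+2+D\eta/8-B\eta/4},
\]
and we choose $B$ so that the last power of $n$ is at most $n^{-3}$.
\end{proof}

Lemma \ref{lem:hell} does not extend to the infinite past. There we only need finitely many integrals. For $\alpha\ne0$ put
\[
\Xi_\infty^{(i)}=\Big(\int_{-\infty}^{-T}(|u|/T)^{\alpha-l}\,dZ^{(i)}_u\Big)_{k_0\le l\le m}.
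\]
These integrals exist, because $H(z)<k_0$ by (C), which is equivalent to $\beta(z)(\alpha-k_0)<-1$. For $\alpha=0$ we have $\phi_\bc=0$ on $(-\infty,0)$, and this vector is omitted.

\begin{lemma}\label{lem:past}
$\TV(\Xi_\infty^{(0)},\Xi_\infty^{(1)})\to0$.
\end{lemma}

\begin{proof}
Define $\lambda_T$ by $T\Psi_0(\lambda_T)=1$, so that $n^{-C}\le\lambda_T\le1$. On the span of the functions $x^{\alpha-l}$, the vector $\lambda_T\Xi_\infty^{(i)}$ has exponent
\[
f\mapsto\int\Big(\int_1^\infty|f(x)|^{\beta(z)}dx\Big)\,\pi_{i,n}(dz),\qquad\pi_{i,n}(dz)=T\lambda_T^{\beta(z)}\nu_i(dz).
\]
Here $\pi_{0,n}$ is a probability measure on $[-2\eta,1/2]$. Since $e_n\log n\to0$, we obtain $\pi_{1,n}$ from it by multiplying the atoms by factors which tend to one uniformly, and by moving at most one atom by $o(1)$. So every subsequence has a further subsequence along which both measures converge weakly to the same probability measure. Along it, the two characteristic functions converge pointwise to the same characteristic function. They are bounded by $\exp(-c\|f\|^{\beta_*})$ for $\|f\|\ge1$. Thus the densities converge pointwise to the same density, and Scheff\'e's lemma applies.
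\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} for $\beta_1<2$]
Let $h=n^{-1-\eta/8}$ and $h'=n^{-1-\eta/4}$. We partition $(-T,1]$ into the intervals $(t-h,t]$, one for each sampling time $t$, and further half-open intervals with lengths in $[h'/2,h']$. There are at most $n^2$ intervals in all.

Consider one interval $I$ and one sampling time $t$, and put $x=(t_I-u)/|I|$. There are three possibilities for the function $(t-u)_+^\alpha$ on $I$. It vanishes, or it equals $|I|^\alpha x^\alpha$, or $t-t_I\ge n^{\eta/8}|I|$. In the last case it is a polynomial in $x$ of degree $m$, up to an error $C(t-t_I)^\alpha n^{-m\eta/8}$. For $u\le-T$ we use
\[
(t-u)^\alpha=\sum_{l=0}^m\binom\alpha l\,t^l\,|u|^{\alpha-l}+\mathcal O(|u|^{\alpha-m-1}),
\]
and we note that the terms with $l<k_0$ cancel in $\phi_\bc$. Altogether,
\[
W_i=\mathcal T\big(\Xi_\infty^{(i)},(\Xi_I^{(i)})_I\big)+\mathcal R_i,\qquad\mathcal R_i(\bc)=\int r_\bc\,dZ^{(i)},
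\]
where the linear maps $\mathcal T$ and $\bc\mapsto r_\bc$ do not depend on $i$. For $\|\bc\|=1$, and with $C_0$ independent of $m$,
\[
|r_\bc(u)|\le Cn^{C_0-m\eta/8}\quad(-T<u\le1),\qquad|r_\bc(u)|\le Cn|u|^{\alpha-m-1}\quad(u\le-T).
\]

Take $J$ from Lemma \ref{lem:smooth}. Since $\Psi_i(\lambda)\le C(|\lambda|^{\beta_*}+\lambda^2)$, we can choose $m$ so large that $\int\Psi_i(n^{J+1}r_\bc(u))du\le Cn^{-2}$ for $i=0,1$ and $\|\bc\|=1$. We then choose $B$ according to Lemma \ref{lem:block}, and finally $\varrho$ as in Section \ref{app:hyp}. The later choices affect only multiplicative constants, so there is no circularity.

The truncation inequality gives $\PP(|\mathcal R_i(\bc)|>2n^{-J-1})\le Cn^{-2}$. A union bound over an orthonormal basis of $\mathcal C_n$ shows that $\|\mathcal R_i\|\le2n^{-J-1/2}$ with probability tending to one.

For fixed $i$, the vectors $\Xi_\infty^{(i)}$ and $\Xi_I^{(i)}$ are independent. By Lemma \ref{lem:hell}, the families $(\Xi_I^{(0)})_I$ and $(\Xi_I^{(2)})_I$ are at total variation distance $o(1)$. By Lemma \ref{lem:block}, the families $(\Xi_I^{(2)})_I$ and $(\Xi_I^{(1)})_I$ are at distance at most $C/n$. Together with Lemma \ref{lem:past}, this allows us to couple $Z^{(0)}$ and $Z^{(1)}$ so that the arguments of $\mathcal T$ coincide with probability tending to one. Under this coupling $\PP(\|W_0-W_1\|>n^{-J})\to0$. Therefore
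\[
\TV(W_0+Y,W_1+Y)\le\PP\big(\|W_0-W_1\|>n^{-J}\big)+\sup_{\|y\|\le n^{-J}}\TV(Y,Y+y)\to0
\]
by Lemma \ref{lem:smooth}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[A\"it-Sahalia and Jacod(2012)]{AJ}
A\"it-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.} 40.

\bibitem[Al-Harby and Mliki(2026)]{AM}
Al-Harby, A. and Mliki, E. (2026). Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices. arXiv:2609.16976.

\bibitem[Brown and Grabovsky(2024)]{BG}
Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem[Cai and Shang(2026)]{CS}
Cai, C. and Shang, Y. (2026). Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.

\bibitem[Cheridito(2001)]{Cher}
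Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7.

\bibitem[Chong et~al.(2025)]{CDM}
Chong, C., Delerue, T. and Mies, F. (2025). Rate-optimal estimation of mixed semimartingales. \emph{Ann. Statist.} 53.

\bibitem[de~Castro and Gamboa(2012)]{dCG}
de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.} 395.

\bibitem[Jacod and Reiss(2014)]{JR}
Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42.

\bibitem[Kaiser and Schafer(1980)]{KS}
Kaiser, J. F. and Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. \emph{IEEE Trans. Acoust. Speech Signal Process.} 28.

\bibitem[Kawai(2016)]{Kawai}
Kawai, R. (2016). Higher order fractional stable motion: hyperdiffusion with heavy tails. \emph{J. Stat. Phys.} 165.

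\bibitem[Maleki~Almani and Sottinen(2023)]{MS}
Maleki Almani, H. and Sottinen, T. (2023). Multi-mixed fractional Brownian motions and Ornstein--Uhlenbeck processes. \emph{Mod. Stoch. Theory Appl.} 10.

\bibitem[Mazur et~al.(2020)]{MOP}
Mazur, S., Otryakhin, D. and Podolskij, M. (2020). Estimation of the linear fractional stable motion. \emph{Bernoulli} 26.

\bibitem[Mies(2020)]{Mies}
Mies, F. (2020). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} 14.

\bibitem[Mies and Podolskij(2022)]{MP}
Mies, F. and Podolskij, M. (2022). Estimation of mixed fractional stable processes using high-frequency data. arXiv:2208.07453.

\bibitem[Polyanskiy et~al.(2017)]{PSW}
Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}.

\bibitem[van~der Maas(1954)]{vdM}
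van der Maas, G. J. (1954). A simplified calculation for Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.} 25.

\bibitem[van Zanten(2007)]{vZ}
van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? \emph{Stochastic Process. Appl.} 117.

\bibitem[Wu and Yang(2020)]{WY}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

\end{thebibliography}

\end{document}
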